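\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\VPTsum}{\mathsf{VPT\text{-}sum}}
\newcommand{\VPTmax}{\mathsf{VPT\text{-}max}}
\newcommand{\EPTsum}{\mathsf{EPT\text{-}sum}}
\newcommand{\opt}{\mathsf{opt}}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}

\title{On the total depth of vertex partition trees: a tight exponent for tree-depth and treewidth under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the total depth of vertex partition trees}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The minimum height of a vertex partition tree of a graph is its tree-depth. Høgemo, Bergougnoux, Brandes, Paul and Telle introduced the corresponding parameter for total depth, $\VPTsum$, related it to trivially perfect completion, and computed it in polynomial time on restricted classes of trees. We determine how far such algorithms can be extended. Assuming the Exponential Time Hypothesis (ETH), there is a constant $c>0$ such that, for every sufficiently large $k$, $\VPTsum$ cannot be computed in time $O(n^{ck\log k})$ on unweighted graphs of tree-depth at most $k$. We match this with an algorithm that runs in time $n^{O(k\log k)}$ on all graphs of treewidth at most $k$. Under ETH the optimal exponent is therefore $\Theta(k\log k)$ for both parameters. The same holds for \textsc{Trivially Perfect Completion}.
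\end{abstract}

\section{Introduction}

A connected graph can be taken apart by deleting a vertex and continuing in each of the resulting components. The record of this process is a vertex partition tree, also known as an elimination tree or a search tree on the graph. The least height of such a tree is the tree-depth. In their study of Dasgupta's clustering objective~\cite{Das16}, Høgemo, Bergougnoux, Brandes, Paul and Telle~\cite{HBBPT} call this parameter $\VPTmax$ and set beside it $\VPTsum$, the least sum of the depths of all vertices. They show that computing $\VPTsum$ is equivalent to the NP-hard problem \textsc{Trivially Perfect Completion}. They also compute it in cubic time on caterpillars, and in time $n^{O(d)}$ on trees whose internal vertices induce a tree with $d$ leaves. It is natural to ask how far beyond these trees polynomial time extends, and at what price.

The vertex-weighted version of the problem has been studied as a search problem. On trees, Berendsohn and Kozma~\cite{BK22} give an approximation scheme, and Berendsohn, Golinsky, Kaplan and Kozma~\cite{BGKK23} show that optimal partition trees are balanced. The closest work is the thesis of Berendsohn~\cite{Ber24}, for which we follow the account in~\cite{Szy26}. It contains a fully polynomial approximation scheme on trees, which for unit weights yields an exact polynomial-time algorithm, and a proof that the weighted problem is NP-hard at treewidth 15. As we recall it, the thesis also applies dynamic programming over partition trees of logarithmic height to graphs of bounded treewidth, and we claim no novelty for polynomial-time solvability at fixed treewidth. At treewidth $k$ the relevant height is $h=O(k\log n)$, and the dynamic program of Reidl, Rossmanith, Sánchez Villaamil and Sikdar~\cite{RRSS14} has $2^{O(kh)}$ states, so this method gives time $n^{O(k^2)}$.

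For unweighted graphs we know of no earlier lower bound that excludes time $f(k)\cdot n^{O(1)}$, and the neighboring problems do have algorithms of this form. On graphs of tree-depth at most $k$, $\VPTmax$ can be computed in time $2^{O(k^2)}n$~\cite{RRSS14}. Edge \emph{deletion} to a trivially perfect graph is fixed-parameter tractable in the treewidth~\cite{SYB21}, and completion is fixed-parameter tractable in the number of added edges~\cite{DFPV15}. We show that $\VPTsum$ behaves differently, and find its exponent up to a constant factor. See Table~\ref{tab:results}.

\begin{thm}\label{thm:lower}
Assume ETH. There are constants $c>0$ and $k_0$ such that for every $k\geq k_0$, no algorithm computes $\VPTsum(G)$ in time $O(n^{ck\log k})$ on connected $n$-vertex graphs $G$ with $\VPTmax(G)\leq k$.
\end{thm}

\begin{thm}\label{thm:upper}
For $k\geq 2$, the $\VPTsum$ of an $n$-vertex graph of treewidth at most $k$ can be computed in time $n^{O(k\log k)}$.
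\end{thm}

\begin{table}[t]
\centering
\caption{Maximum and total depth on graphs of tree-depth at most $k$. The right column also holds for treewidth at most $k$.}
\label{tab:results}
\begin{tabular}{|l||c|c|}
\hline
 & \textbf{maximum} ($\VPTmax$) & \textbf{total} ($\VPTsum$)\\\hline\hline
\textbf{algorithm} & \rule{0pt}{3ex}$2^{O(k^2)}n$ \cite{RRSS14} & $n^{O(k\log k)}$ (Theorem~\ref{thm:upper})\\\hline
\textbf{best exponent of $n$} & \rule{0pt}{3ex}$1$ & $\Theta(k\log k)$ under ETH (Theorem~\ref{thm:lower})\\\hline
\end{tabular}
\end{table}

Treewidth is smaller than tree-depth, so both theorems hold for both parameters. The least number of edges whose addition makes $G$ trivially perfect is $\VPTsum(G)-|V(G)|-|E(G)|$~\cite{HBBPT}, so both also hold for \textsc{Trivially Perfect Completion}.

The factor $\log k$ has the same origin in the two proofs. An optimal tree may need $\Theta(k)$ deletions to halve a component. If the component has a separator of constant size, then all but a constant number of these deletions fall on one side of it. Locating the exceptions takes $O(\log k)$ bits per halving, and thus $O(\log k\log n)$ bits in total. The algorithm stores only these locations. The reduction uses them to send $\Omega(\log k\log n)$ bits through each of $\Omega(k)$ separators of constant size.

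Section~\ref{sec:prelim} contains definitions and a lemma for removing weights. In Section~\ref{sec:upper} we prove the statement about separators and derive Theorem~\ref{thm:upper}. In Section~\ref{sec:gadgets} we analyze two weighted gadgets, and in Section~\ref{sec:lower} we assemble them into a proof of Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

Graphs are simple and, since components can be treated separately, connected. Logarithms are binary and $[q]=\{1,\dots,q\}$. A vertex set is \emph{complete} to another if all edges between them are present. In a rooted forest $T$, every node is its own ancestor, $T[x]$ is the subtree of descendants of $x$, and the \emph{depth} $d(x)$ is the number of ancestors of $x$. Two nodes are \emph{comparable} if one is an ancestor of the other.

\begin{definition}[Vertex partition tree]
A \emph{vertex partition tree} (VPT) of a connected graph $G$ consists of a root $v\in V(G)$ and, attached below it, a VPT of each component of $G-v$. The minimum of $\max_x d(x)$ over all VPTs is $\VPTmax(G)$, and the minimum of $\sum_x d(x)$ is $\VPTsum(G)$.
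\end{definition}

An \emph{elimination forest} of $G$ is a rooted forest on $V(G)$ in which the ends of every edge of $G$ are comparable. Restricting its ancestor relation to a set $X$ gives an elimination forest of $G[X]$. Every VPT is an elimination forest. Conversely, an elimination forest can be turned into a VPT without increasing any depth: each connected subgraph has a vertex that is an ancestor of all its vertices, and we always choose this vertex as the root. Hence we may minimize over either kind of object.

The vertices of a clique $A$ are pairwise comparable, and we put $d(A)=\max_{v\in A}d(v)$. Given nonnegative weights $w$ on some nonempty cliques of a graph $H$, the \emph{cost} of a VPT is $\sum_A w(A)d(A)$, and $\opt(H,w)$ is the minimum cost. Single vertices and edges count as cliques. The next lemma extends the argument of~\cite{HBBPT} for moving leaves to the bottom of a VPT.

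\begin{lem}\label{lem:weights}
Let $H$ have $h$ vertices, and let $w$ be integral with total weight $W$. Obtain $G$ from $H$ by adding, for each weighted clique $A$, $w(A)$ new vertices with neighborhood $A$. Then $\VPTmax(G)\leq\VPTmax(H)+1$ and
\[\opt(H,w)+W\ \leq\ \VPTsum(G)\ \leq\ \opt(H,w)+W+h^2.\]
\end{lem}
\begin{proof}
Given a VPT of $H$, attach each new vertex as a leaf below its deepest neighbor. This proves both upper bounds.

For the lower bound, start with an optimal VPT of $G$ and treat the new vertices one by one. If $x$ is new and $a$ is its deepest neighbor, remove $x$ from the forest, keeping all other ancestor relations, and reinsert it as a leaf below $a$. The result is an elimination forest. Only $x$ can become deeper, and only if it was above $a$. In that case its depth grows by $d(a)-d(x)$, while the $d(a)-d(x)$ nodes following $x$ on the path to $a$ each move up by one. Thus the total depth never grows. At the end, the new vertices contribute $\sum_A w(A)(d(A)+1)\geq\opt(H,w)+W$.
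\qed\end{proof}

We use ETH in the following form. It follows from the Sparsification Lemma~\cite{IPZ01} by replacing each variable with a cycle of implications.
\begin{quote}
There is a $\delta>0$ such that satisfiability cannot be decided in time $O(2^{\delta m})$ for CNF formulas with $m$ clauses in which every clause has at most three literals and every variable occurs in at most three clauses.
\end{quote}
All formulas below are of this kind.

For treewidth and nice tree decompositions we refer to~\cite{CFK15}. We need two facts about a graph of treewidth at most $k$. First, a nice tree decomposition of width at most $k$, with empty root and leaf bags, can be found in time $n^{O(k)}$~\cite{ACP87,CFK15}. Second, call a partition $(L,B,R)$ of the vertices a \emph{separation} if no edge joins $L$ to $R$. Then every vertex set $Q$ admits a separation with $|B|\leq k+1$ and $|L\cap Q|,|R\cap Q|\leq\frac23|Q|$~\cite[Chapter~7]{CFK15}.

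\section{\texorpdfstring{$\VPTsum$}{VPT-sum} of Graphs of Bounded Treewidth}\label{sec:upper}

In this section $T$ is a VPT of $G$ of minimum total depth. For a node $x$, let $n(x)$ be the number of nodes of $T[x]$, and let $Q(x)$ be the set of nodes $y$ of $T[x]$ with $n(y)>n(x)/2$. This set is a path descending from $x$. We show that it stays almost entirely on one side of any small separator.

\begin{lem}\label{lem:oneside}
Let $(L,B,R)$ be a separation of $G$, and suppose that $T[x]$ contains $b$ vertices of $B$. Then $\min\{|Q(x)\setminus L|,\,|Q(x)\setminus R|\}\leq 2b$.
\end{lem}
\begin{proof}
The tree $T[x]$ is an optimal VPT of the subgraph that it induces. Its total depth is the number of pairs $(u,v)$ in $T[x]$ such that $u$ is an ancestor of $v$. Call a pair \emph{pure} if $u,v\in L$ or $u,v\in R$. Form another elimination forest by arranging the $b$ vertices of $B$ in a path and placing below it the restrictions of $T[x]$ to $L$ and to $R$. This forest has the same pure pairs and at most $b\cdot n(x)$ other pairs. By optimality, $T[x]$ has at most $b\cdot n(x)$ pairs that are not pure.

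The last node of $Q(x)$ has more than $n(x)/2$ descendants $v$. For each of them, at least $\min\{|Q(x)\setminus L|,|Q(x)\setminus R|\}$ nodes $u\in Q(x)$ give a pair $(u,v)$ that is not pure. The lemma follows.
\qed\end{proof}

\begin{cor}\label{cor:structure}
Let $G$ have treewidth at most $k$, and put $\mu=\lfloor\log n\rfloor+1$.
\begin{enumerate}
\item[(a)] Every node of $T$ has depth at most $6(k+1)\mu$.
\item[(b)] For every separation $(L,B,R)$, the subtree of $T$ formed by the ancestors of vertices of $B$ has at most $5|B|\mu$ edges with exactly one end in $L$.
\end{enumerate}
\end{cor}
\begin{proof}
Partition $T$ into paths by removing $Q(x)$ for the root $x$ and recursing on the remaining subtrees. These have at most half the size, so the ancestors of any node meet at most $\mu$ of the paths.

For (a), apply Lemma~\ref{lem:oneside} to a separation that is balanced for $Q(x)$. It gives $|Q(x)|/3\leq 2(k+1)$.

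For (b), consider a path $Q(x)$ of the partition that meets the subtree. Then $T[x]$ contains $b(x)\geq1$ vertices of $B$. By Lemma~\ref{lem:oneside}, the path has at most $2b(x)$ nodes outside $L$ or at most $2b(x)$ nodes inside $L$. Together with the edge above $x$, it contributes at most $4b(x)+1\leq5b(x)$ edges. Finally, $\sum_x b(x)\leq|B|\mu$.
\qed\end{proof}

We now use a dynamic program in the style of~\cite{RRSS14}, and let part (b) limit the number of states.

\begin{proof}[of Theorem~\ref{thm:upper}]
We may assume $k<n$. Take a nice tree decomposition. At a node $i$ of it, let $B_i$ be the bag and $L_i$ the set of vertices already forgotten. A \emph{layout} for $i$ places the vertices of $L_i\cup B_i$ on distinct nodes of a rooted tree, so that adjacent vertices are on comparable nodes. Nodes may stay empty. The \emph{value} of the layout is the total depth of $L_i$. Its \emph{state} consists of the subtree $F$ formed by the root and the ancestors of the bag vertices, the positions of the bag vertices, and a mark on each node of $F$ that holds a vertex of $L_i$. States are taken up to isomorphism. A state is \emph{admissible} if all depths in $F$ are at most $6(k+1)\mu$ and at most $5(k+1)\mu$ edges have exactly one marked end.

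We generate states bottom-up by the following rules. Inadmissible states are discarded, and for the others we keep the least value found.
\begin{itemize}
\item \emph{Leaf.} The state is an unmarked root, with value $0$.
\item \emph{Introduce $v$.} Put $v$ on an unmarked node that holds no bag vertex, or at the end of a new path of unmarked nodes attached to $F$. Require that $v$ is comparable to its neighbors in the bag.
\item \emph{Forget $v$.} Add the depth of $v$ to the value and mark its node. Delete all nodes, other than the root, that are no longer ancestors of a bag vertex.
\item \emph{Join.} Combine two states with the same tree, the same positions and disjoint sets of marks. Unite the marks and add the values.
\end{itemize}
By induction, every generated pair of a state and a value belongs to a layout. Indeed, an introduced vertex has no forgotten neighbor, and at a join we glue the two layouts along $F$, there being no edges between the two forgotten sets. At the root, deleting the empty nodes gives an elimination forest. So no value found there is smaller than $\VPTsum(G)$.

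Conversely, $T$ gives a layout for every $i$ if we regard the nodes outside $L_i\cup B_i$ as empty. The states of these layouts are admissible by Corollary~\ref{cor:structure}, and they arise from one another by the rules. The only point to check is that the new path is unmarked when $v$ is introduced. If a forgotten vertex $u$ is an ancestor of $v$, then $T[u]$ induces a connected subgraph containing $u$ and $v$. It therefore meets the previous bag, and $u$ was already in $F$. Hence the least value at the root is $\VPTsum(G)$.

It remains to count admissible states. The tree $F$ has at most $6(k+1)^2\mu$ nodes. It is determined, with the positions, by giving for each bag vertex in turn its depth and the last node of its root path that is already present. This leaves $(k\mu)^{O(k)}=n^{O(k)}$ possibilities. The marks are determined by the mark of the root and the edges with exactly one marked end. This leaves at most
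\[2\sum_{j\leq5(k+1)\mu}\binom{6(k+1)^2\mu}{j}\ \leq\ 2\,\bigl(4(k+1)\bigr)^{5(k+1)\mu}\ =\ n^{O(k\log k)}\]
possibilities. The running time is polynomial in $n$ and the number of states.
\qed\end{proof}

\section{Two Gadgets}\label{sec:gadgets}

The first gadget forces a VPT to make a prescribed sequence of choices, without favoring any outcome. The second checks that the choices form an exact cover. Cicalese, Jacobs, Laber and Molinaro~\cite{CJLM11} encode exact cover in an edge search problem by means of rapidly decreasing weights. We take this idea from them, but our weights must decrease very slowly, since they will be written in unary. We keep control of the tree by putting a price on each depth, as in the dual of an assignment problem.

From now on we fix an integer $\lambda\geq10$ and put
\[q=2^\lambda,\qquad t=q^4,\qquad \gamma=1-1/t,\qquad \kappa=10t.\]
We will often use that $1/4\leq\gamma^t\leq\exp(-1)$, and Bernoulli's inequality
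\begin{equation}\label{eq:bern}
\gamma^r\geq\gamma^s\bigl(1-(r-s)/t\bigr)\qquad\text{for all integers } r,s.
\end{equation}
A finite multiset of integers is \emph{$\nu$-sparse} if any $t$ consecutive integers include at most $\nu$ of its members. Our error terms have the form
\[\Delta(s,\tau)=\frac{\gamma^s}{t}\max\{0,\ s+3t-\tau\}.\]

\begin{lem}\label{lem:sum}
If $\mathcal S$ is $\nu$-sparse and $\tau$ is an integer, then $\sum_{s\in\mathcal S}\Delta(s,\tau)\leq200\nu\gamma^\tau$.
\end{lem}
\begin{proof}
Suppose $x=s+3t-\tau>0$. Since $x\leq t\exp(x/2t)\leq t\gamma^{-x/2}$, we have $\Delta(s,\tau)\leq\gamma^{\tau-3t}\gamma^{x/2}\leq64\gamma^\tau\exp(-x/2t)$. Grouping the values of $x$ into intervals of length $t$ bounds the sum by $64\nu\gamma^\tau/(1-\exp(-1/2))$.
\qed\end{proof}

Each gadget has a distinguished clique $K$ of size $\kappa$, its \emph{core}. In a VPT of a graph $H$ with core $K$, the \emph{trunk} is the path from the root to the deepest vertex of $K$. We write $\tau=d(K)$ for its number of nodes, $\sigma=\tau-\kappa$ for the number of those outside $K$, and $Y_r$ for the set of its first $r$ nodes. The definition of a VPT gives the following.
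\begin{quote}
$(*)$\quad For $r\leq\tau$, the descendants of the $r$th trunk node form the component of $H-Y_{r-1}$ that contains $K\setminus Y_{r-1}$.
\end{quote}
The \emph{price} $\pi(X)$ of a vertex set $X$ is the sum of $\gamma^{d(v)}$ over the trunk nodes $v\in X$. For an integer $E\geq0$, put
\[\beta_E=\gamma^E\Bigl(1-\frac1{2t}\Bigr),\qquad g_E=\beta_E(\kappa+E)-\sum_{r=1}^E\gamma^r.\]
A weight of $\beta_E$ on the core pays for the prices and the error terms.

\begin{lem}\label{lem:core}
Let $\mathcal S$ be a $5t$-sparse multiset of integers that are at most $E$. Every VPT satisfies
\[\beta_E\,d(K)\ \geq\ g_E+\pi(V(H)\setminus K)+\sum_{s\in\mathcal S}\Delta(s,\tau).\]
If $\sigma\neq E$, the two sides differ by at least $\gamma^E/(2t)$.
\end{lem}
\begin{proof}
Let $g(i)=\beta_E(\kappa+i)-\sum_{r=1}^i\gamma^r$. Since $\pi(V(H)\setminus K)\leq\sum_{r=1}^\sigma\gamma^r$, we have $\beta_Ed(K)\geq g(\sigma)+\pi(V(H)\setminus K)$. The difference $g(i)-g(i-1)=\beta_E-\gamma^i$ is at most $-\gamma^E/(2t)$ for $i\leq E$ and at least $\gamma^E/(2t)$ for $i>E$. This proves the lemma when all error terms vanish.

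Otherwise $E+3t>\tau$, that is, $E>\sigma+7t$. Then
\[g(\sigma)-g(E)\ \geq\ t(\gamma^{\sigma+t}-\gamma^{\sigma+7t})\ \geq\ t\gamma^\sigma/5,\]
while by Lemma~\ref{lem:sum} the error terms sum to at most $1000t\gamma^{\sigma+10t}\leq t\gamma^\sigma/20$.
\qed\end{proof}

\begin{definition}[Selector]
A \emph{selector} in a connected graph $H$ consists of a core $K$ and a sequence of disjoint sets $X_1,\dots,X_J\subseteq V(H)\setminus K$, called \emph{jobs}. Job $j$ has a \emph{length} $\ell_j\in[q]$, a clique $Z_j\subseteq X_j$ of size $\ell_j+1$, and a family of $\ell_j$-element subsets of $X_j\setminus Z_j$, called its \emph{cuts}. We require:
\begin{quote}
$(**)$\quad If $Y\subseteq V(H)$ contains neither $K$, nor $Z_j$, nor a cut of job $j$ as a subset, then $Z_j\setminus Y$ and $K\setminus Y$ lie in the same component of $H-Y$.
\end{quote}
Let $e_j=\ell_1+\dots+\ell_j$, and let $E$ be the total length. The core has weight $\beta_E$, and $Z_j$ has weight $w_j=\beta_{e_j}(\gamma^{-\ell_j}-1)$. A VPT is \emph{canonical} if its trunk consists of a cut of job $1$, a cut of job $2$, and so on, followed by $K$, and each $Z_j$ forms a path hanging directly from the $e_j$th trunk node.
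\end{definition}

\begin{lem}[Selector Lemma]\label{lem:selector}
Every canonical VPT has cost $C=\beta_E(\kappa+E)+\sum_jw_j(e_j+\ell_j+1)$. Every other VPT has cost at least $C+\gamma^E/(2t^2)$.
\end{lem}
\begin{proof}
The first statement is immediate. For the second, fix a VPT and a job, and omit the index $j$. From $\ell/(t-1)\leq\gamma^{-\ell}-1\leq2\ell/t$ we get $\ell\gamma^e/t\leq w\leq2\ell\gamma^e/t$. Let $f(r)=wr+\sum_{i=r-\ell+1}^r\gamma^i$. Since
\[f(r+1)-f(r)=(\gamma^{-\ell}-1)(\beta_e-\gamma^{r+1}),\]
we have $f(r)\geq f(e)+\gamma^e/(2t^2)$ for every integer $r\neq e$. Put
\[\Phi=w\,d(Z)+\pi(X),\qquad \Phi^*=f(e)+w(\ell+1).\]
Note that $\Phi^*\leq w(e+\ell+1)+2\ell\gamma^e\leq w(e+3t-1)$. Call the job \emph{punctual} if $Y_e$ contains one of its cuts and $Z$ hangs as a path directly from the $e$th trunk node. We claim that
\begin{equation}\label{eq:job}
\Phi+2\ell\,\Delta(e,\tau)\geq\Phi^*,
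\end{equation}
with slack at least $\gamma^e/(2t^2)$ unless the job is punctual.

Let $r\leq\tau$ be least such that $Y_r$ contains $Z$ or a cut. If there is no such $r$, then $d(Z)\geq\tau$ by $(*)$ and $(**)$. The left side of~\eqref{eq:job} is then at least $w(e+3t)\geq\Phi^*+w$. If $r$ exists, then for the same reason all of $Z\setminus Y_{r-1}$ descends from the $r$th trunk node. So $r\geq e+3t$ again gives $\Phi\geq\Phi^*+w$. We may thus assume $r<e+3t$, and hence $\gamma^r\geq\gamma^e/64\geq(\ell+2)w$.

\emph{Case 1}: $Z\subseteq Y_r$. Then $X$ has at least $\ell+1$ vertices in $Y_r$, and so $\Phi\geq f(r)+\gamma^r\geq\Phi^*+w$.

\emph{Case 2}: $Y_r$ contains a cut and exactly $i\leq\ell$ vertices of $Z$. The remaining vertices of $Z$ are pairwise comparable proper descendants of the $r$th trunk node, so $d(Z)\geq r+\ell+1-i$. Therefore $\Phi\geq f(r)+w(\ell+1)+i(\gamma^r-w)\geq\Phi^*$. We have the required slack unless $r=e$, $i=0$ and $d(Z)=e+\ell+1$, in which case the job is punctual. This proves the claim.

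The multiset containing $2\ell_j$ copies of each $e_j$ is $4t$-sparse. We apply Lemma~\ref{lem:core} to it and add~\eqref{eq:job} over all jobs. The cost is then at least $g_E+\sum_j\Phi_j^*=C$, with slack at least $\gamma^E/(2t^2)$ unless $\sigma=E$ and all jobs are punctual. In the latter case, by induction on $j$, a cut of job $j$ fills the trunk positions $e_{j-1}+1,\dots,e_j$. The rest of the trunk is $K$, so the tree is canonical.
\qed\end{proof}

In the second gadget, short paths compete for the first $S$ positions of the trunk. For integers $s\geq0$ and $j\in[q]$, the weight
\[\omega(s,j)=\frac{\gamma^s}{t}\Bigl(1-\frac{j-1/2}{t}\Bigr)\]
will make a path prefer position $s+j$.

\begin{definition}[Tester]
A \emph{tester} with $S$ slots consists of a clique, partitioned into a core $K$ and a \emph{hub} $B$ of size $201$, and of disjoint paths outside this clique, called \emph{tails}. A tail has at most $q$ vertices. One of its ends, the \emph{head}, is complete either to $K$ or to $B$. There are no other edges. The core has weight $\beta_S$.

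Each tail has a \emph{base} $s\geq0$ and an \emph{offset} $j\in[q]$, and its \emph{slot} is $s+j\in[S]$. Its vertices and edges carry weights whose total $a$ satisfies
\[\omega(s,j)\leq a\leq\omega(s,j)+q\gamma^s/t^3.\]
At least $\omega(s,q)$ of this lies on the head or on the path edge at the head. The bases of all tails are $5t$-sparse, and the bases of the tails attached to $B$ are $1$-sparse.
\end{definition}

For a tail $P$, let $I(P)$ be the least cost of a VPT of $P$ rooted at the head, where for this purpose the head has depth $0$. Thus $0\leq I(P)\leq qa$. Put
\[\Phi^*(P)=a(s+j)+\gamma^{s+j}+I(P).\]

\begin{lem}[Tester Lemma]\label{lem:tester}
Let $C=g_S+\sum_P\Phi^*(P)$. If every element of $[S]$ is the slot of exactly one tail, the minimum cost of a VPT of the tester is $C$. Otherwise it is at least $C+\gamma^{S+\kappa}/(4t^2)$.
\end{lem}
\begin{proof}
In the first case, a trunk consisting of the heads in order of their slots, followed by $K$, extends to a VPT of cost $C$.

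Now fix any VPT. Let $\tau_B=d(B)$ if all of $B$ lies on the trunk, and $\tau_B=\tau$ otherwise. For a tail $P$, let $\tau_P$ be $\tau$ or $\tau_B$ according as $P$ is attached to $K$ or to $B$. Let $\Phi$ be the cost of the weights on $P$ plus $\pi(P)$. We claim that
\begin{equation}\label{eq:tail}
\Phi+\Delta(s,\tau_P)\geq\Phi^*(P),
\end{equation}
with slack at least $\gamma^s/(4t^2)$ unless the head is the only trunk node of $P$ and has depth $s+j$.

Write $u=\gamma^s/t$ and $\omega=\omega(s,q)$, so that $\frac23u\leq\omega\leq a\leq u$. The function $r\mapsto ar+\gamma^r$ on the integers has the increasing differences $a-\gamma^r/t$. From $\gamma^{j-1}\geq1-(j-1)/t$ and $\gamma^j\leq1-j/t+q^2/t^2$ we obtain
\[a-u\gamma^{j-1}\leq-\frac{u}{4t}\qquad\text{and}\qquad a-u\gamma^j\geq\frac{u}{4t}.\]
So the function has its minimum at $r=s+j$, and all other values are larger by at least $u/(4t)$. Comparing with $r=s$ gives
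\begin{equation}\label{eq:phistar}
u(t-q)\ \leq\ \gamma^{s+j}\ \leq\ \Phi^*(P)-as\ \leq\ \gamma^s+I(P)\ \leq\ u(t+q).
\end{equation}
In the same way, $\omega(r-s)+\gamma^r$ has its minimum at $r=s+q$, so it is always at least $u(t-q)$.

Let $r$ be the depth of the head and $r'\leq r$ the least depth in $P$. By $(*)$, if $r\leq\tau_P$ then the head is on the trunk. Likewise, if $r'\leq\tau_P$ then the $r'$th trunk node belongs to $P$ and is an ancestor of all of $P$. We also have
\begin{align}
\Phi-as&\geq\omega(r-s)+(a-\omega)(r'-s)+\pi(P),\label{eq:split}\\
(a-\omega)(r'-s)+\gamma^{r'}&\geq\gamma^{\max\{s,r'\}},\label{eq:second}
\end{align}
where~\eqref{eq:second} is clear for $r'\geq s$ and follows from~\eqref{eq:bern} for $r'<s$.

\emph{Case 1}: $r'=r\leq\tau_P$. Then $\Phi\geq ar+\gamma^r+I(P)$. The head separates the rest of $P$ from $K$, so it is the only trunk node of $P$. The claim follows.

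\emph{Case 2}: $r'<r\leq\tau_P$. Then $\pi(P)\geq\gamma^r+\gamma^{r'}$, and we use~\eqref{eq:split} and~\eqref{eq:second}. If $r\geq s+3t$, they give $\Phi-as\geq3t\omega\geq2tu$. If $r<s+3t$, they give $\Phi-as\geq u(t-q)+ut/64$. Both bounds exceed $u(t+q)$ by at least $u$.

\emph{Case 3}: $r>\tau_P$. If $r'\leq\tau_P$, then~\eqref{eq:split} and~\eqref{eq:second} give $\Phi-as\geq\omega(\tau_P-s)$. Otherwise $\Phi-as\geq a(\tau_P-s)$. For $x\in\{\omega,a\}$ we have
\[x(\tau_P-s)=3tx-x(s+3t-\tau_P)\geq2tu-\Delta(s,\tau_P).\]
So~\eqref{eq:tail} again holds with slack at least $u$, and the claim is proved.

Apply Lemma~\ref{lem:core} with $E=S$ to the bases of all tails. This supplies $\pi(B)$, all prices $\pi(P)$, and all terms $\Delta(s,\tau)$. If $B$ is not contained in the trunk, these are the error terms needed in~\eqref{eq:tail}. If it is, then $\pi(B)\geq201\gamma^{\tau_B}$. By Lemma~\ref{lem:sum}, this pays for the terms $\Delta(s,\tau_B)$ of the tails attached to $B$ and leaves at least $\gamma^\tau$. Hence the cost is always at least $C$, and it is at least $C+\gamma^\tau$ if $B$ meets the trunk.

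Suppose the cost is below $C+\gamma^{S+\kappa}/(4t^2)$. Then $\sigma=S$, so $\tau=S+\kappa$ and $B$ avoids the trunk. Moreover, each tail has exactly one trunk node, whose depth is its slot. Thus there are exactly $S$ tails and their slots are distinct.
\qed\end{proof}

\section{\texorpdfstring{$\VPTsum$}{VPT-sum} of Graphs of Bounded Tree-Depth}\label{sec:lower}

We first distribute a formula over $t$ exact cover instances that exchange their variables in words of $\lambda$ bits.

\begin{definition}[Linked cover]
An instance of \emph{linked cover} with $S$ slots has $t$ \emph{columns} and some \emph{rows}, together called \emph{units}. Each unit has a family of nonempty subsets of $[S]$. Each row is joined by two \emph{links} to two columns. A link has a \emph{base} $s$, which is a multiple of $t$ with $0\leq s\leq S-t$. When given the \emph{value} $p\in[q]$, it covers slot $s+p$ of its row and slot $s+q+1-p$ of its column. A \emph{solution} gives a value to each link and takes a subfamily in each unit, so that every slot of every unit is covered exactly once.
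\end{definition}

A \emph{window} is an interval of slots of the form $\{it+1,\dots,(i+1)t\}$.

\begin{lem}\label{lem:cover}
From a formula with $m$ clauses, where $m$ is large in terms of $t$, one can construct in polynomial time an instance of linked cover that has a solution if and only if the formula is satisfiable, and such that:
\begin{enumerate}
\item[(a)] $S$ is a multiple of $t$, $S\leq13m/\lambda$, and there are at most $S/2$ rows;
\item[(b)] all sets have size at most $q$, and in each unit each window has at most $2t$ incidences between slots and sets;
\item[(c)] links at the same unit have distinct bases, and the two bases at a row differ by at least $2t$.
\end{enumerate}
\end{lem}
\begin{proof}
Give each column at most $\lceil m/t\rceil$ of the clauses. For each pair of columns, divide the variables occurring in both into \emph{words} of $\lambda$ variables, with at most one shorter word. A column has at most $3\lceil m/t\rceil$ variables, each shared with at most two other columns. It therefore has at most $N=\lceil6\lceil m/t\rceil/\lambda\rceil+t$ words, which we number from $1$. Put $S=(2N+1)t$. For each word, fix a surjection $p\mapsto\alpha_p$ from $[q]$ to its truth assignments.

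Each word gets a row. If it is the $j$th word of column $i$ and the $j'$th word of column $i'>i$, its links to these columns have bases $s=(j-1)t$ and $s'=(N+j')t$. This gives (a) and (c). The row has the sets $\{s+p,s'+p\}$ for $p\in[q]$, and a singleton for every other slot. It can be covered exactly if and only if its two links have the same value.

Now consider a column, and call its clauses and words \emph{constraints}. We name some of its slots. There is a slot $\langle x\rangle$ for each variable $x$ and a slot $\langle F\rangle$ for each clause $F$. There are slots $\langle F,x,0\rangle$ and $\langle F,x,1\rangle$ for each constraint $F$ and each variable $x$ of $F$. For a word $F$ whose link has base $s$, and for $p\in[q]$, there is the \emph{port} $\langle F,p\rangle=s+q+1-p$ and a further slot $\langle F,p\rangle'$. For an assignment $\alpha$ of $F$, let $O(F,\alpha)=\{\langle F,x,1-\alpha(x)\rangle: x\text{ occurs in }F\}$. The sets of the column are:
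\begin{itemize}
\item $\{\langle x\rangle\}\cup\{\langle F,x,b\rangle: x\text{ occurs in }F\}$, for each variable $x$ and $b\in\{0,1\}$;
\item $\{\langle F\rangle\}\cup O(F,\alpha)$, for each clause $F$ and satisfying assignment $\alpha$;
\item $\{\langle F,p\rangle,\langle F,p\rangle'\}$ and $\{\langle F,p\rangle'\}\cup O(F,\alpha_p)$, for each word $F$ and $p\in[q]$;
\item a singleton for each unnamed slot.
\end{itemize}
In an exact cover, the sets covering the slots $\langle x\rangle$ define a truth assignment. Each clause uses exactly one set containing some $O(F,\alpha)$. So does each word, and there $\alpha=\alpha_p$ for the value $p$ of its link. The slots $\langle F,x,b\rangle$ are covered exactly once if and only if $\alpha$ agrees with the truth assignment. Hence the column can be covered exactly if and only if its clauses have a satisfying assignment that agrees with its links. Together with the rows, this proves the equivalence.

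It remains to position the named slots. A column has at most $\lambda N$ variables and at most $\lambda N$ clauses, and a variable occurs in at most five of its constraints. So at most $(12\lambda+q)N\leq2qN$ named slots are not ports. We put at most $q$ of them in each of the $2N+1$ windows, avoiding the ports. A window then has at most $2q$ named slots, each in at most $q+1$ sets, and thus at most $2q(q+1)+t\leq2t$ incidences. Sets have size at most $\max\{6,\lambda+1\}\leq q$. This gives (b).
\qed\end{proof}

We next turn the instance into a weighted graph. A first selector chooses the values of the links and thereby separates the units. In each unit, a second selector chooses a subfamily, and what remains is a tester. A link is a path with its weight spread along it. The place where it is cut determines how much weight, and hence which slot, goes to each side.

\begin{lem}\label{lem:weighted}
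Fix $t$ and an instance from Lemma~\ref{lem:cover}, and put $D=3S+2\kappa+3t^3$ and $\varepsilon=\gamma^D/(4t^2)$. In time polynomial in $S$ one can construct a connected graph $H$ with $\VPTmax(H)<232t$, rational weights $w$ on at most $2|V(H)|$ cliques, and a number $C$, such that $\opt(H,w)\leq C$ if the instance has a solution and $\opt(H,w)\geq C+\varepsilon$ otherwise. All weights are at most $S^{O(1)}\varepsilon^{-2}$.
\end{lem}
\begin{proof}
\emph{The graph.} Number the rows $1,\dots,\rho$. For a unit $U$, put $o_U=2j+3$ if $U$ is row $j$, and $o_U=2\rho+\kappa$ if $U$ is a column. The graph $H$ has the following disjoint parts.
\begin{itemize}
\item A clique $K_0$ of size $\kappa$.
\item For each unit $U$, a clique $K'_U\cup K_U\cup B_U$ with parts of sizes $\kappa$, $\kappa$ and $201$. If $U$ is a column, $B_U$ is complete to $K_0$. If $U$ is a row, $B_U$ is complete to a new triangle $Z_U$.
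\item For each link between a column $U$ and a row $U'$, a path $y_0,\dots,y_{q+1}$. The vertices $y_0$, $y_1$, $y_q$, $y_{q+1}$ are complete to $B_U$, $K_0$, $Z_{U'}$, $B_{U'}$, respectively.
\item For each set $A$ of a unit $U$, a clique $Z_A\cup L_A$ with $|Z_A|=|A|+1$ and $|L_A|=|A|$, and an independent set $M_A=\{x_{A,r}:r\in A\}$ that is complete to $L_A\cup K'_U\cup K_U$.
\item For each unit $U$, exactly $D-\kappa-o_U-\sum_A|A|$ \emph{padding triangles}, where $A$ ranges over the sets of $U$. One vertex of each is complete to $K'_U$. This number is positive, since $o_U\leq S+\kappa$ and $\sum_A|A|\leq2S$.
\end{itemize}
To bound the tree-depth, first delete the $211t$ vertices of $K_0$ and of the sets $B_U$ of the columns. Each component now belongs to one unit $U$, the link paths going with the rows. Delete $K'_U\cup K_U$, and in a row also $B_U$, $Z_U$ and both link paths. These are at most $20t+2q+208$ vertices, and the remaining components have size at most $3q+1$. Hence $\VPTmax(H)<232t$.

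\medskip\noindent
\emph{First-level weights.} The \emph{top selector} has core $K_0$ and one job of length $2$ for each row $U$, in order. The job consists of the clique $Z_U$ and the vertices $y_1,\dots,y_q$ of both links of $U$. Its cuts are the pairs that take one of these vertices from each link. Condition $(**)$ holds, since a set containing no cut misses one of the two paths $y_1,\dots,y_q$. Let $w^{(1)}$ be the weights of this selector and $C_1$ the cost of its canonical trees.

A canonical tree selects one vertex $y_p$ of each link, and we regard $p$ as the value of the link. Every choice of values, with either order inside each cut, occurs in a canonical tree. The selected vertex divides the path into a \emph{piece} $y_0,\dots,y_{p-1}$ belonging to the column and a piece $y_{p+1},\dots,y_{q+1}$ belonging to the row. Let $H_U$ be the connected graph induced by $K'_U\cup K_U\cup B_U$, the vertices added for the sets of $U$, its padding triangles and its pieces. In a canonical tree, $H_U$ is the vertex set of a subtree. This subtree hangs from the last node of $K_0$ if $U$ is a column, and from the last node of $Z_U$ if $U$ is a row. In both cases that node has depth $o_U$.

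\medskip\noindent
\emph{Second-level weights.} The graph $H_U$ has a selector with core $K'_U$. Each set $A$ gives a job $Z_A\cup L_A\cup M_A$ of length $|A|$, with clique $Z_A$ and the two cuts $L_A$ and $M_A$. Each padding triangle gives a job of length $1$, whose only cut is the vertex adjacent to $K'_U$. Condition $(**)$ is clear, and we fix any order of the jobs. The weights of these selectors do not depend on the values of the links, and together they form $w^{(2)}$.

Call a VPT of $H$ \emph{regular} if it is canonical for the top selector and each subtree $H_U$ is canonical for its own selector. All regular trees have the same $w^{(2)}$-cost $C_2$. In a regular tree we say that $A$ is \emph{taken} if the cut $L_A$ is used, and \emph{discarded} if $M_A$ is used. Again every choice occurs, with any order inside each cut. By the padding, $d(K'_U)=D$ for every unit. Below the last node of $K'_U$ hangs a subtree on $K_U\cup B_U$, the sets $M_A$ for the taken $A$, and the pieces of $U$. It can be any VPT of the graph $H'_U$ induced by these vertices.

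\medskip\noindent
\emph{Third-level weights.} We define $w^{(3)}$ as follows. Each $K_U$ has weight $\beta_S$, each vertex $x_{A,r}$ has weight $\theta_r=\omega(r-1,1)$, and each clique $L_A$ has a weight $\xi_A\geq0$. On a link with base $s$, put $u=\gamma^s/t$. Its two end edges have weight $\omega(s,q)$, its other edges have weight $u/t$, and $y_p$ has a weight $\eta_p\in[0,u/t^2]$ for $p\in[q]$. The numbers $\xi_A$ and $\eta_p$ are chosen below.

In a regular tree every $H'_U$ is a tester with core $K_U$ and hub $B_U$. Indeed, $x_{A,r}$ is a tail with base $r-1$ and offset $1$. The selected vertex $y_p$ of a link lies above both of its neighbors on the path, so we may move the weights of its two path edges to these neighbors. The two pieces then have total weights
\[\omega(s,q+1-p)+\sum_{i<p}\eta_i\qquad\text{and}\qquad\omega(s,p)+\sum_{i>p}\eta_i.\]
They are tails with base $s$, heads $y_0$ and $y_{q+1}$, and offsets $q+1-p$ and $p$. The sparsity conditions follow from Lemma~\ref{lem:cover}(b,c). The slots of the tails of $H'_U$ are exactly the slots covered in $U$ by the links and the taken sets, with multiplicity.

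Let the \emph{charge} of a tail $P$ of total weight $a$ be $aD+\Phi^*(P)$. By Lemma~\ref{lem:tester}, the weights on $H'_U$ cost at least $\beta_SD+g_S$ plus the charges of its tails. Equality can be attained if $U$ is covered exactly, and otherwise the cost is larger by at least $\varepsilon$. We assign each charge to the set or link from which the tail comes. We now choose $\xi_A$ and $\eta_p$ so that what a set or link pays in total does not depend on the choice made for it.

\medskip\noindent
\emph{Balancing a set.} Let $A=\{r_1<\dots<r_\ell\}$, and let $e\leq D$ be the depth, in a regular tree, at which the cut of its job ends. If $A$ is taken, it pays
\[\xi_Ae+\sum_{i=1}^\ell\bigl(\theta_{r_i}(D+r_i)+\gamma^{r_i}\bigr).\]
If $A$ is discarded, then $M_A$ occupies the depths $e-\ell+1,\dots,e$ and is followed by $Z_A$ and $L_A$. As $\theta_r$ decreases with $r$, the set pays at least
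\[\xi_A(e+2\ell+1)+\sum_{i=1}^\ell\theta_{r_i}(e-\ell+i),\]
with equality for the best order of $M_A$. We let $\xi_A$ make the two expressions equal. It is nonnegative because $e\leq D$, and it is $O(D)$.

\medskip\noindent
\emph{Balancing a link.} Consider a link of row $j$. Put $e=2j-1$ if it has the smaller base of the two, and $e=2j$ otherwise. Suppose for the moment that its selected vertex $y_p$ has depth $e$. Let $\Omega$ be the total weight on the link, and put $\Lambda=D+s-e\geq3t^3$. Let $R_p(\eta)$ be the sum of $\Phi^*(P)-as$ over the two pieces $P$ that arise for the value $p$. Since the pieces have total weight $\Omega-\eta_p$, the link pays
\[\eta_pe+(\Omega-\eta_p)(D+s)+R_p(\eta)\ =\ \Omega(D+s)-\Lambda\eta_p+R_p(\eta).\]
This is independent of $p$ if $\eta_p=R_p(\eta)/\Lambda$ for all $p\in[q]$.

By~\eqref{eq:phistar} we have $ut\leq R_p(\eta)\leq3ut$, so the map $\eta\mapsto(R_p(\eta)/\Lambda)_{p\in[q]}$ sends the cube $[0,u/t^2]^q$ into itself. Each $R_p$ is a minimum of affine functions, one for each pair of VPTs of the pieces rooted at their heads, and every $\eta_i$ has a coefficient in $[0,2q]$ in each of them. The map is thus a contraction in the maximum norm, with factor $2q^2/\Lambda<1$. We let $\eta$ be its fixed point. To compute it, try all ways of choosing one affine function for each $p$, solve the resulting linear system, and test the solution. Each system has rational coefficients and is nonsingular by the same contraction bound. The number of systems depends only on $t$.

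The fixed point satisfies $ut/\Lambda\leq\eta_p\leq3ut/\Lambda$. By Lemma~\ref{lem:cover}(c), the link of a row with the smaller base has the smaller $\Lambda$, and its $u$ is larger by a factor of at least $\gamma^{-2t}>3$. All its weights $\eta_p$ therefore exceed those of the other link. So reversing the supposed order within a cut can only increase the cost.

We conclude that there is a number $C_3$, the sum of the balanced payments and of the terms $\beta_SD+g_S$, with the following property. If the instance has a solution, some regular tree has $w^{(3)}$-cost $C_3$. If not, every regular tree has $w^{(3)}$-cost at least $C_3+\varepsilon$.

\medskip\noindent
\emph{Combining the levels.} Put $\Gamma=\lceil(C_2+|C_3|+1)/\varepsilon\rceil$ and
\[w=\Gamma^2w^{(1)}+\Gamma w^{(2)}+w^{(3)},\qquad C=\Gamma^2C_1+\Gamma C_2+C_3.\]
All selectors have total length at most $D$, so the gap in Lemma~\ref{lem:selector} is at least $\varepsilon$. A tree that is not canonical for the top selector thus costs at least $\Gamma^2(C_1+\varepsilon)\geq C+1$. A tree that is canonical for it but not regular costs at least $\Gamma^2C_1+\Gamma(C_2+\varepsilon)\geq C+1$. For regular trees we use the property of $C_3$. This proves the statement about $\opt(H,w)$.

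For fixed $t$, the graph has $O(S^2)$ vertices, and the three weight functions and the numbers $C_i$ are bounded by polynomials in $S$. All numbers have polynomial bit length. Finally, the weighted cliques other than the link edges are pairwise disjoint, so there are at most $2|V(H)|$ weighted cliques.
\qed\end{proof}

It remains to remove the weights. The point of their slow decrease is that $\log(1/\varepsilon)$ is only of order $m/(t\log t)$.

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $k$ be large, and let $t=16^\lambda$ be the largest power of $16$ with $232t\leq k$. We may assume $\lambda\geq10$. Then $k<3712t\leq t^2$, so $k\log k\leq7424\,t\log t$.

Given a formula with $m$ clauses, where $m$ is large in terms of $t$, apply Lemmas~\ref{lem:cover} and~\ref{lem:weighted}. Let $h=|V(H)|$ and $\Psi=\lceil4h^2/\varepsilon\rceil$. Apply Lemma~\ref{lem:weights} to the weights $\lfloor\Psi w(A)\rfloor$, with total $W$. We obtain a connected unweighted graph $G$ with $\VPTmax(G)\leq232t\leq k$. Rounding lowers the cost of a tree by at most $2h^2$. Hence
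\begin{align*}
\VPTsum(G)&\leq\Psi C+W+h^2&&\text{if the formula is satisfiable,}\\
\VPTsum(G)&\geq\Psi C+W+2h^2&&\text{otherwise.}
\end{align*}
For large $m$ we have $D\leq40m/\lambda$, and so $1/\varepsilon\leq4t^2\cdot4^{D/t}\leq4t^2\cdot2^{80m/(t\lambda)}$. The number of vertices of $G$ is therefore
\[n\ \leq\ m^{O(1)}\varepsilon^{-3}\ \leq\ 2^{250m/(t\lambda)}\ =\ 2^{1000m/(t\log t)}.\]
The graph can be written down in time $n\cdot m^{O(1)}$, which is $O(2^{\delta m})$ once $k$ exceeds a constant $k_0$. With $c=\delta/10^7$ we also have $n^{ck\log k}\leq2^{\delta m}$. An algorithm as in the theorem would thus decide satisfiability in time $O(2^{\delta m})$, contrary to ETH.
\qed\end{proof}

\begin{cor}
Assume ETH. For no function $f$ can $\VPTsum$ or \textsc{Trivially Perfect Completion} be solved in time $f(k)\cdot n^{o(k\log k)}$, where $k$ is the tree-depth or the treewidth of the input. In particular, neither problem is fixed-parameter tractable in these parameters.
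\end{cor}

\section{Conclusion}

The polynomial-time algorithms for $\VPTsum$ on restricted trees extend to treewidth $k$ with exponent $O(k\log k)$, and under ETH this exponent is optimal up to a constant factor. The lower bound holds already when $\VPTmax$ is at most $k$, where $\VPTmax$ itself takes linear time for fixed $k$. So the two vertex parameters of~\cite{HBBPT}, although their recursive formulas are nearly identical, differ sharply in complexity under ETH.

We have not tried to optimize constants, and the leading constant of the exponent remains open. Our reduction produces graphs of exponential size, so it does not establish W[1]-hardness. Finally, we have treated only vertex partition trees. Does Dasgupta's objective $\EPTsum$ show the same logarithmic factor when the parameter measures edge cuts, as carving-width does?

\begin{thebibliography}{99}

\bibitem{ACP87}
Arnborg, S., Corneil, D.G., Proskurowski, A.: Complexity of finding embeddings in a $k$-tree. SIAM J. Algebraic Discrete Methods \textbf{8}(2), 277--284 (1987)

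\bibitem{Ber24}
Berendsohn, B.A.: Search trees on graphs. Ph.D. thesis, Freie Universität Berlin (2024)

\bibitem{BGKK23}
Berendsohn, B.A., Golinsky, I., Kaplan, H., Kozma, L.: Fast approximation of search trees on trees with centroid trees. In: ICALP 2023. arXiv:2209.08024

\bibitem{BK22}
Berendsohn, B.A., Kozma, L.: Splay trees on trees. In: SODA 2022. arXiv:2010.00931

\bibitem{CJLM11}
Cicalese, F., Jacobs, T., Laber, E., Molinaro, M.: On the complexity of searching in trees and partially ordered structures. Theor. Comput. Sci. \textbf{412}(50), 6879--6896 (2011). See also arXiv:0904.3503

\bibitem{CFK15}
Cygan, M., Fomin, F.V., Kowalik, {\L}., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)

\bibitem{Das16}
Dasgupta, S.: A cost function for similarity-based hierarchical clustering. In: STOC 2016. arXiv:1510.05043

\bibitem{DFPV15}
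Drange, P.G., Fomin, F.V., Pilipczuk, M., Villanger, Y.: Exploring subexponential parameterized complexity of completion problems. In: STACS 2014. arXiv:1309.4022

\bibitem{HBBPT}
Høgemo, S., Bergougnoux, B., Brandes, U., Paul, C., Telle, J.A.: On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. In: FCT 2021. arXiv:2105.12093

\bibitem{IPZ01}
Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. \textbf{63}(4), 512--530 (2001)

\bibitem{RRSS14}
Reidl, F., Rossmanith, P., Sánchez Villaamil, F., Sikdar, S.: A faster parameterized algorithm for treedepth. In: ICALP 2014

\bibitem{SYB21}
Saitoh, T., Yoshinaka, R., Bodlaender, H.L.: Fixed-treewidth-efficient algorithms for edge-deletion to intersection graph classes. arXiv:2007.03859 (2020)

\bibitem{Szy26}
Szyfelbein, M.: Average case graph searching in non-uniform cost models. arXiv:2603.17916 (2026)

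\end{thebibliography}

\end{document}
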